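\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sC}{\tilde{\mathcal{C}}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\pit}{\pi_{\mathrm{t}}}
\newcommand{\Dt}{\Delta_{\mathrm{t}}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\ret}{ret}
\DeclareMathOperator{\st}{st}
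\DeclareMathOperator{\hdim}{hdim}

\begin{document}

\title{When Can a Dynamic Backup Policy Be Least Restrictive?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a dynamic backup policy can be least restrictive: given any compact set of states that lie on safe rest-to-rest motions, the policy must admit every motion from rest within that set. We consider smooth control affine systems with $n$ states, open state constraints, a compact convex input set, and a connected family of equilibria with controllable linearizations. A policy holds one backup plan, which depends continuously on a reference with Lipschitz dynamics. For motions of bounded duration, least restrictive policies exist if and only if every safe motion between such states induces a weak homotopy equivalence of their spaces of backup plans. The reference dimension needed to serve all sets and durations then lies between $k$ and $4(k+n+1)$, where $k$ is the homotopy dimension of the homotopy fiber of the equilibrium map. For unlimited duration, assuming finite homotopy types, the exact additional requirement is that this fiber be finitely dominated. For a point mass near a round obstacle, the condition is that the braking distance at top speed not exceed the obstacle radius.
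\end{abstract}

\section{Introduction}
A safety filter should override its nominal input only when it has to. Control barrier functions (CBFs) \cite{ames} provide such filters, and backup CBFs \cite{gurriet,chen} keep them feasible under input bounds by predicting the trajectory of a fixed fallback controller. The price is conservatism: a motion that this controller cannot rescue is blocked even when another maneuver could rescue it.

Freire and Nicotra \cite{source}, building on dynamic safety margins (DSMs) \cite{erg,dsm}, reduce this price by letting the fallback move. Their DSM-CBF indexes the backup policy by a reference on the equilibrium manifold, and steers that reference together with the state. Later work enlarges the fallback in other ways: \cite{vanwijk} adapts controller parameters; \cite{safari} adapts a parametrized input plan; \cite{uzun} adds memory to expand the safe set online; \cite{library} evaluates a library of policies. It has remained open whether adapting a backup policy can remove the conservatism altogether, and how many adaptable parameters this takes. The size of the safe set does not settle the matter, because the filter has to carry its plan along continuously without knowing what the nominal controller will do next.

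Several topological results are close to this question: \cite{farber} studies memoryless continuous motion planners; \cite{kvalheim,desa} give Brockett-type obstructions to safety; \cite{sarychev,boarotto} prove homotopy lifting properties for endpoint maps with unconstrained inputs. The closest is by Belabbas and Ko \cite{belabbas}, who use loop space homology to rule out global dynamic stabilization of noncontractible state spaces. There the fiber bundle is a hypothesis on the controller. Here a fibration has to be derived from the behavior of the filter, under state and input constraints.

We answer both questions for policies that hold a single, continuously updated plan, under the assumptions of Section~\ref{sec:pre}. The contributions are: (a) a necessary and sufficient condition, \emph{freedom from commitment}, for least restrictive policies on bounded time intervals (Theorem~\ref{thm:commit}); (b) bounds on the reference dimension that match up to a factor of four and a term linear in $n$, and a class of systems for which this dimension grows linearly with time (Theorem~\ref{thm:dim}); (c) a necessary and sufficient condition for unlimited time, when the reference and state sets have finite homotopy type (Theorem~\ref{thm:inf}); and (d) a sharp braking threshold for a point mass (Proposition~\ref{prop:mass}). Each policy that we construct can be implemented as a DSM-CBF with an enlarged reference, a clock, and a state-dependent navigation field (Proposition~\ref{prop:cbf}). The general constructions are existence proofs, not efficient algorithms.

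\section{Preliminaries}\label{sec:pre}
We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\sX,\quad u\in\sU .
\end{equation}
\begin{assumption}
The maps $f$ and $g$ are smooth on $\R^n$, the set $\sX\subset\R^n$ is open, and $\sU\subset\R^m$ is compact and convex.
\end{assumption}
\begin{assumption}
There are a nonempty connected open set $\sV\subset\R^d$, $d\le n$, and smooth maps $\bar x:\sV\to\sX$ and $\bar u:\sV\to\operatorname{Int}\sU$ such that each $(\bar x(r),\bar u(r))$ is an equilibrium with controllable linearization.
\end{assumption}
Both assumptions hold throughout. The set $\sV$ lists the resting points that the designer allows, which need not be all equilibria. Fix $r_0\in\sV$ and let $x_0=\bar x(r_0)$.

\subsection{Plans and Routes}
An \emph{input} is a pair $\omega=(T,u)$ with $T\ge0$ and $u\in L^1([0,T];\sU)$. The distance between inputs is $|T-T'|+\|u-u'\|_{L^1}$, with signals extended by zero. We write $\emptyset$ for the input of duration zero, $\omega\omega'$ for concatenation, and $\omega|_\theta$ for the first fraction $\theta\in[0,1]$ of $\omega$. These operations and the solution map of \eqref{eq:sys} are continuous. Let $\sT(x,y)$ be the set of inputs that steer $x$ to $y$ inside $\sX$. A \emph{wait} at $r$ is the constant input $\bar u(r)$, of any duration. We use three elementary facts.

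\emph{(F1) Local steering.} For $r$ in a compact subset of $\sV$ and $y,y'$ uniformly close to $\bar x(r)$, there is a continuous choice $\st(r,y,y')\in\sT(y,y')$ of duration one, which is a wait when $y=y'=\bar x(r)$. To see this, let $(A,B)$ be the linearization at $r$, and apply the implicit function theorem to the inputs $\bar u(r)+B^\top e^{A^\top(1-t)}\xi$, $\xi\in\R^n$.

\emph{(F2) Rest-to-rest states.} Let
\[
\sR=\{x \mid \sT(x_0,x)\text{ and }\sT(x,x_0)\text{ are nonempty}\}.
\]
By (F1) and connectedness of $\sV$, this is the set of states that lie on safe motions between allowed equilibria. Each $x\in\sR$ has a neighborhood with a continuous choice $h_y\in\sT(x_0,y)$: run some $h\in\sT(x_0,x)$ backward from $y$, and join $x_0$ to the resulting point by (F1). Similarly, points near $x$ can be steered to $x_0$. Hence $\sR$ is open and path connected.

Next, fix a terminal controller $\pit(x,r)$ and a terminal margin
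$\Dt(x,r)=\varepsilon(r)-\|x-\bar x(r)\|^2_{P(r)}$
by an LQR design. We choose $\varepsilon>0$ smooth and so small that each ellipsoid $\{\Dt(\cdot,r)\ge0\}$ lies in $\sR$, and the quadratic form decays exponentially on it under $\pit$. After a cutoff outside the ellipsoids, $\pit$ is smooth and $\sU$-valued.

A \emph{plan} from $x\in\sR$ is a pair $(r,\omega)$ whose trajectory from $x$ stays in $\sX$ and ends where $\Dt(\cdot,r)>0$. This trajectory lies in $\sR$. The plan is \emph{exact} if it ends at $\bar x(r)$. Let $\sP_x$ be the space of plans from $x$. The set $\sP$ of triples $(x,r,\omega)$ with $(r,\omega)\in\sP_x$ is open in the product of $\sR$, $\sV$ and the space of inputs.

\emph{(F3) Closing.} Any compact family of plans can be deformed into exact plans without changing $x$ or $r$. Gradually append a long run of $\pit$, followed by $\st$. Plans that were already exact only gain a wait.

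A \emph{route} is a plan with the dynamics ignored. It is a pair $(r,\gamma)$, where $\gamma:[0,1]\to\sR$ is continuous and $\gamma(1)=\bar x(r)$. The space $\sF$ of routes has the starting point map $\pr:\sF\to\sR$, which is a Hurewicz fibration. Its fibers $\sF_x$ are all homotopy equivalent to
\[
F=\sF_{x_0},
\]
the \emph{homotopy fiber} of $\bar x:\sV\to\sR$. Following the trajectory of a plan, and then the segment to $\bar x(r)$, defines a continuous map $\iota:\sP\to\sF$ over $\sR$.

\subsection{Dynamic Backup Policies}
A \emph{mission} is a pair $(r,\omega)$ whose trajectory from $\bar x(r)$ stays in $\sR$. An \emph{envelope} is a compact set $K\subset\sV\times\sR$, with projections $K_\sV$ and $K_\sR$. For $L\in(0,\infty]$, let $\sM(K,L)$ consist of the missions of duration at most $L$ with $(r,x(t))\in K$ throughout. A motion from rest that leaves $\sR$ can never return safely to rest. Missions are therefore the most that a backup method could allow.

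\begin{definition}\label{def:policy}
A \emph{dynamic backup policy of order $l$} consists of a compact set $\sC\subset\sR\times\R^l$, a continuous choice of plan $b(x,v)\in\sP_x$ on $\sC$, and a Lipschitz map $w:\sC\times\sU\to\R^l$. It \emph{admits} $(K,L)$ if there is a continuous $v_0:K_\sV\to\R^l$ with the following property. Along every $(r,\omega)\in\sM(K,L)$, the solution of
\begin{equation}\label{eq:update}
\dot v=w(x,v,u),\qquad v(0)=v_0(r),
\end{equation}
keeps $(x,v)$ in $\sC$, and the plan at time zero is a wait at $r$, with reference $r$. Let $\ell(K,L)$ be the least order of a policy that admits $(K,L)$, or $\infty$ if there is none.
\end{definition}

Least restrictive policies exist when $\ell(K,L)$ is finite for every envelope $K$. The policy may depend on $K$ and $L$.

We recall the DSM-CBF filter of \cite{source}. Let $\Phi(\tau,x,v)$ be the flow under a controller $\pi(x,v)$ with $v$ frozen. The \emph{margins} $\delta(x,v)$ are the constraint values $c_i(\Phi(\tau,x,v),v)$ for $\tau$ in a finite horizon, together with the components of a terminal DSM evaluated at the end of the horizon. The \emph{safe set} is where all margins are nonnegative. Given a nominal input $\kappa$, a navigation field $\rho$, and $\eta>0$, the filter solves
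\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{u\in\sU,\;\dot v}\quad&\|u-\kappa\|^2+\eta\|\dot v-\rho\|^2\\
\text{s.t.}\quad&\dot\delta\ge-\alpha(\delta)\ \text{ for every margin }\delta .
\end{aligned}
\end{equation}

\begin{remark}
Suppose that the safe set of \eqref{eq:qp} is compact in $\sX\times\sV$, that $\pi$ stabilizes the equilibria $(\bar x(v),\bar u(v))$ with Hurwitz Jacobians, and that the solution of \eqref{eq:qp} is Lipschitz in $(x,v,\kappa)$. By compactness, all predictions from the safe set lie in their open terminal ellipsoids at some common time. The predicted inputs up to that time define $b$. If the filter, started with $v(0)=r$, leaves all missions in $\sM(K,L)$ unchanged, then its restriction to $x\in K_\sR$ admits $(K,L)$. Lower bounds on $\ell$ thus apply to every such choice of $\pi$, $\rho$, $\alpha$, $\eta$ and horizon.
\end{remark}

\subsection{Topological Tools}
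We use the terminology and basic results of \cite{hatcher}. A \emph{weak equivalence} is a map that is bijective on path components and on all homotopy groups. A \emph{Serre fibration} lifts homotopies of discs with a prescribed initial lift, and a \emph{microfibration} lifts them for some positive time. A space is \emph{finitely dominated} if its identity map factors, up to homotopy, through a compact polyhedron. We write $\hdim F\in\{0,1,\dots,\infty\}$ for the least dimension of a CW complex homotopy equivalent to $F$. The following results are known.

\emph{(T1)} Subtracting an affine path identifies $\sF$ and $F$ with open subsets of separable Banach spaces. Hence they have the homotopy type of countable CW complexes \cite{milnor}. Moreover, a map into either space from a compact subset of a Euclidean space extends to a compact polyhedral neighborhood \cite{dugundji}.

\emph{(T2)} A microfibration with weakly contractible fibers is a Serre fibration \cite[Lemma 2.2]{weiss}.

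\emph{(T3)} If $F$ is finitely dominated, then $F\times S^1$ is homotopy equivalent to a finite complex \cite{mather}.

\emph{(T4)} Let $j\ge3$ be odd. A nonzero element of $\pi_j(\sR)\otimes\Q$ gives a class in $H_{j-1}(\Omega\sR;\Q)$ all of whose powers under loop concatenation are nonzero. This follows from \cite[Appendix]{mm} and the Poincar\'e--Birkhoff--Witt theorem.

\emph{(T5)} For a topological monoid $G$ acting on a space $Y$, the bar construction on singular complexes gives a natural map of CW complexes $\sB(Y,G)\to\sB G$. It preserves weak equivalences of pairs $(Y,G)$ and increasing unions of their singular complexes. If $\pi_0G$ is a group, the natural map from $Y$ to the homotopy fiber is a weak equivalence. If $G$ consists of the Moore loops at $x_0$ in $\sR$, acting on the Moore paths from the points $\bar x(r)$, $r\in\sV$, to $x_0$, then $\sB G\simeq\sR$ and $\sB(Y,G)\simeq\sV$ \cite{may}.

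\section{From Policies to DSM-CBFs}
The next proposition shows that upper bounds on $\ell$ also carry over to the filter \eqref{eq:qp}. Its clock is similar to the planning-time shift of \cite{safari}, and its choice of $\alpha$ follows \cite{source}.

\begin{proposition}\label{prop:cbf}
Let a policy of order $l$ admit $(K,L)$, and append to \eqref{eq:sys} a virtual clock $\dot\sigma=u_\sigma$, $u_\sigma\in\R$. There is a filter \eqref{eq:qp} with a smooth prestabilizing controller, a reference in $\R^{n+l}$, and a navigation field depending on the state, reference and nominal input, such that: its safe set is compact and satisfies $x\in\sX$; it is feasible on the whole safe set; and, when suitably initialized, it returns the nominal input along every mission in $\sM(K,L)$.
\end{proposition}
\begin{proof}
Write $p=(x,v)$ for points of $\sC$. Prolong the plans $b(p)$ by $\pit$ to a common duration $T$. Since $\sP$ is open and $\sC$ is compact, uniformly close approximations are again plans. By mollification and a partition of unity, we may therefore take $b(p)=(r(p),\mu(p,\cdot))$, where $r:O\to\sV$ and $\mu:O\times\R\to\sU$ are smooth and $O\supset\sC$ is open.

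Let $\chi$ be a smooth step that rises from $0$ to $1$ on $[T,T+\epsilon]$, with $\epsilon<1$. Let $\nu$ be smooth and nonincreasing, equal to $1$ on $(-\infty,T+1]$, with $\nu(T+2)=0>\nu'(T+2)$. For the reference $p\in O$, define the controller
\[
u=(1-\chi(\sigma))\mu(p,\sigma)+\chi(\sigma)\pit(x,r(p)),\quad u_\sigma=\nu(\sigma).
\]
It satisfies $u\in\sU$ and makes $(\bar x(r(p)),T+2)$ locally exponentially stable. If $\epsilon$ is small and $p=(x,v)\in\sC$, the prediction from $(x,0)$ is safe and remains in the open terminal ellipsoid from time $T$ on.

Use the horizon $T+2$ and the terminal margins $\Dt(x,r(p))$ and $1-(\sigma-T-2)^2$. Use three constraints. The first is $(\sigma+1)(T+3-\sigma)\ge0$. The second is $c_2(p)\ge0$, where $c_2>0$ on $\sC$ and $\{c_2\ge0\}$ is compact in $O$. The third is $c_3(x)\ge0$, where $\{c_3\ge0\}$ is compact in $\sX$, and $c_3>0$ on the predictions just described and on the closed ellipsoids of all $p$ with $c_2(p)\ge0$.

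The terminal set is invariant and satisfies the constraints. Hence the safe set is compact and invariant under the controller with $p$ frozen. Along this flow, $\dot\delta\ge0$ wherever $\delta=0$. By compactness of the safe set and the horizon, the positive part of $\sup\{-\dot\delta\mid\delta\le s\}$ is bounded and tends to zero as $s\to0$. Any class $\mathcal K$ majorant $\alpha$ makes \eqref{eq:qp} feasible on the safe set.

Take the nominal clock input to be zero, and take $\rho=(f(x)+g(x)\kappa,\,w(x,v,\kappa))$, with $w$ extended as a Lipschitz map. Start from $\sigma=0$ and $p=(\bar x(r),v_0(r))$. Under the nominal inputs, a mission keeps $\sigma=0$ and $p=(x,v)\in\sC$. On a compact neighborhood of these points, all margins exceed some $\delta_0>0$, and their nominal derivatives are bounded by some $C$. Enlarge $\alpha$ so that $\alpha(\delta_0)\ge C$. The nominal inputs are then feasible there, at zero cost.
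\end{proof}

\section{Commitment}
Executing $\gamma\in\sT(x,y)$ and then a plan from $y$ is a plan from $x$. This defines a map $\gamma^*:\sP_y\to\sP_x$.

\begin{definition}
The system is \emph{commitment-free} if $\gamma^*$ is a weak equivalence for all $x,y\in\sR$ and all $\gamma\in\sT(x,y)$.
\end{definition}

The simplest failure occurs when $\sP_x$ has two components, such as passing left or right of an obstacle, and $\gamma$ rules out one of them.

We will compare this condition with policies that have unlimited memory. Let $S$ be a set of missions closed under truncation. A \emph{selector} on $S$ is a continuous map that assigns to each mission a plan from its endpoint, and assigns to $(r,\emptyset)$ a wait at $r$, with reference $r$. The first lemma makes a selector return to the point of departure.

\begin{lemma}\label{lem:ret}
Suppose that $S$ is compact and has a selector. There is a continuous map $\ret$ that assigns to each $(r,\omega)\in S$ an input steering its endpoint safely to $\bar x(r)$, and $\ret(r,\emptyset)$ is a wait. For $(r,\omega\omega')\in S$, there is a homotopy with fixed endpoints
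\begin{equation}\label{eq:ret}
\ret(r,\omega)\simeq\omega'\ret(r,\omega\omega'),
\end{equation}
which is continuous in $(r,\omega,\omega')$.
\end{lemma}
\begin{proof}
Make the selected plans exact by (F3). Let $r^j$ be the reference selected for $(r,\omega|_{j/J})$, so that $r^0=r$. By uniform continuity, one large $J$ makes consecutive references close enough for (F1), on all of $S$. Append the inputs $\st(r^{j-1},\bar x(r^j),\bar x(r^{j-1}))$ for $j=J,\dots,1$. If $\omega=\emptyset$, all of them are waits. The homotopy is $\theta\mapsto(\omega'|_\theta)\ret(r,\omega(\omega'|_\theta))$.
\end{proof}

The second lemma turns routes into plans.

\begin{lemma}\label{lem:lift}
Suppose that $\sP\to\sR$ is a Serre fibration. Let $Z$ be a compact subset of a Euclidean space, and let $z\mapsto(r_z,\gamma_z)$ be a map $Z\to\sF$. There is a continuous choice $b(z)\in\sP_{\gamma_z(0)}$ with $b(z)=(r_z,\emptyset)$ whenever $\gamma_z$ is constant.
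\end{lemma}
\begin{proof}
Extend the map to a compact polyhedron by (T1). Lift the homotopy $\gamma_z(1-t)$ to plans $b_t(z)$, starting from $b_0(z)=(r_z,\emptyset)$. The set $Z'$ of all $z\in Z$ with $b_t(z)\in\sP_{\gamma_z(0)}$ for every $t$ is open in $Z$. It contains the closed set $Z_0$ on which $\gamma_z$ is constant. Choose a continuous $\lambda:Z\to[0,1]$ that is $0$ on $Z_0$ and $1$ outside $Z'$, and put $b(z)=b_{\lambda(z)}(z)$.
\end{proof}

\begin{theorem}\label{thm:commit}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\ell(K,L)<\infty$ for every envelope $K$ and every finite $L$.
\item[(ii)] Every compact set of missions closed under truncation has a selector.
\item[(iii)] The system is commitment-free.
\item[(iv)] The projection $\sP\to\sR$ is a Serre fibration.
\item[(v)] $\iota:\sP_x\to\sF_x$ is a weak equivalence for all $x\in\sR$.
\end{enumerate}
When they hold, $\ell(K,L)\le C_K(1+L)$ for a constant $C_K$.
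\end{theorem}
\begin{proof}
\emph{(i) implies (ii).} A compact set of missions lies in some $\sM(K,L)$ with $L$ finite. By Gr\"onwall's inequality, the final value of \eqref{eq:update} is continuous in the mission. Evaluating $b$ there gives a selector.

\emph{(ii) implies (iii).} It suffices to show that $h^*$ is a weak equivalence for each $x\in\sR$ and $h\in\sT(x_0,x)$, since $h^*\gamma^*=(h\gamma)^*$. Let $(r_z,a_z)$ be a compact family in $\sP_x$, made exact by (F3). Apply Lemma~\ref{lem:ret} to the missions $(r_0,ha_z)$ and their truncations. Put $q=\ret(r_0,h)$ and $e_z=\ret(r_0,ha_z)$. Waits are homotopic to $\emptyset$, so \eqref{eq:ret} gives
\[
hq\simeq\emptyset,\qquad q\simeq a_ze_z .
\]
Each $(r_z,e_z)$ is itself a mission. A second application of the lemma gives inputs $e_z'\in\sT(x_0,\bar x(r_z))$ with $e_ze_z'\simeq\emptyset$. Hence $a_z\simeq a_ze_ze_z'\simeq qe_z'$, and
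\[
qha_z\simeq qhqe_z'\simeq qe_z'\simeq a_z ,
\]
continuously in $z$. Thus $h^*q^*$ is homotopic to the identity of $\sP_{x_0}$, and $q^*h^*$ is homotopic to the identity on the given family.

Taking the families to be spheres, including $S^0$, shows that $h^*$ is injective on components and on all homotopy groups. The right homotopy inverse $q^*$ shows that $h^*$ is surjective on components, and on homotopy groups at base points in the image of $q^*$. That image meets every component, by injectivity on components.

\emph{(iii) implies (iv).} We use (T2) in the manner of \cite{raptis}. The fibration property is local, so take an open set $O\subset\sR$ with a continuous choice $h_y$ as in (F2). Let $\sE$ consist of the triples $(y,a,\lambda)$ where $y\in O$, $a\in\sP_y$, and $\lambda$ is a path in $\sP_{x_0}$ starting at $h_y^*a$. Map $\sE$ to $O\times\sP_{x_0}$ by $(y,\lambda(1))$. The fibers are homotopy fibers of the maps $h_y^*$, so they are weakly contractible.

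This map is a microfibration. Indeed, consider a homotopy $(y_t,e_t)$ of a disc with initial lift $(y_0,a,\lambda)$. For small $t$, openness and compactness give $a\in\sP_{y_t}$. Let $\lambda_t$ follow $h_{y_s}^*a$ from $s=t$ to $0$, then $\lambda$, then $e_s$ from $s=0$ to $t$, with durations in the ratio $t:1:t$. Then $(y_t,a,\lambda_t)$ is a lift. By (T2), $\sE\to O\times\sP_{x_0}$ is a Serre fibration, and so is $\sE\to O$. Constant paths exhibit $\sP|_O$ as a retract of $\sE$ over $O$, which proves (iv).

\emph{(iv) implies (i).} Choose $\epsilon>0$ so that the closed $2\epsilon$-neighborhood of $K_\sR$ lies in $\sR$. Choose $\theta>0$ so that $\|f(x)+g(x)u\|\le\epsilon/\theta$ on $K_\sR\times\sU$, and put $J=\lceil L/\theta\rceil$. Let $v=(t,r,y_1,\dots,y_J)$ store the time, the initial reference, and
\[
\dot y_j=\chi(t/\theta-j)\,(f(x)+g(x)u),\qquad y_j(0)=\bar x(r),
\]
where $\chi$ is a Lipschitz step that falls from $1$ to $0$ on $[0,1]$. Along a mission, $y_J=x$, and $y_j(t)$ is within $\epsilon$ of $x(\min\{t,j\theta\})$. The polygon through $y_J,\dots,y_1,\bar x(r)$ therefore lies in the closed $2\epsilon$-neighborhood of $K_\sR$. It is a route from $x$, and it is constant at time zero. Let $\sC$ be the closure of the set of visited pairs $(x,v)$. Lemma~\ref{lem:lift} gives a policy of order $1+d+nJ$, which also proves the final claim.

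\emph{(iv) implies (v), and (v) implies (iii).} Sliding the starting point along a plan, and then along a segment in the terminal ellipsoid, deforms $\sP$ onto the copy of $\sV$ formed by the triples $(\bar x(r),r,\emptyset)$. Likewise, $\sF$ deforms onto the constant routes. Hence $\iota:\sP\to\sF$ is a homotopy equivalence. Under (iv), the long exact sequences of the two fibrations give (v). Finally, $\iota$ carries $\gamma^*$, up to homotopy, to the operation of prefixing a fixed path to a route. That operation is a homotopy equivalence, so (v) gives (iii).
\end{proof}

\begin{remark}
By (ii), a system with commitment defeats even a policy that stores the entire past, as long as it holds one plan continuously. By (v), in a commitment-free system the dynamics have no effect on the weak homotopy type of the plan spaces, beyond determining $\sR$.
\end{remark}

\section{Dimension of the Reference}
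The policy built in Theorem~\ref{thm:commit} records the whole mission. This section determines how much of that record is needed. The system is assumed to be commitment-free until Section~\ref{sec:inf}.

\subsection{Compressing the Record}
The next lemma is a version, with control over the starting point, of the usual cell model of a fibration.

\begin{lemma}\label{lem:model}
Let $F\times S$ be homotopy equivalent to a CW complex $F'$ of dimension $k$, where $S$ is a point or a circle. Let $Q\subset\sR$ be a compact polyhedron and let $\epsilon>0$. There are a CW complex $W$ of dimension at most $k+n$, finite if $F'$ is finite, and a map $\psi:W\to\sF$ with the following property. Every map from a compact polyhedron $Y$ to $\sF|_Q$ is homotopic to $\psi\circ\zeta$ for some $\zeta:Y\to W$, by a homotopy that moves starting points by at most $\epsilon$.
\end{lemma}
\begin{proof}
Triangulate $Q$ with simplices of diameter at most $\epsilon/2$, and consider the Hurewicz fibration $\sE=\sF|_Q\times S\to Q$. We build $\psi:W\to\sE$ so that every subcomplex $Q'\subset Q$ corresponds to a subcomplex $W_{Q'}\subset W$, and $\psi:W_{Q'}\to\sE|_{Q'}$ is a homotopy equivalence.

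Add the simplices $\tau$ of $Q$ in order of dimension. Choose a fiber homotopy equivalence $e:\tau\times F'\to\sE|_\tau$. Its restriction to $\partial\tau\times F'$ is homotopic, within $\sE|_{\partial\tau}$, to $\psi\circ a$ for a cellular homotopy equivalence $a:\partial\tau\times F'\to W_{\partial\tau}$. Attach $\tau\times F'$ along $a$, and extend $\psi$ by a map homotopic to $e$ in $\sE|_\tau$. Since $a$ is a homotopy equivalence, so is $\tau\times F'\to W_\tau$, and hence so is $W_\tau\to\sE|_\tau$. The claim for unions of simplices follows from the gluing lemma, because the inclusions of the spaces $\sE|_{Q'}$ into one another are closed cofibrations \cite{strom}.

Regard a map $Y\to\sF|_Q$ as a map into $\sE$. Simplicial approximation and homotopy lifting make its projection to $Q$ simplicial, moving starting points by at most $\epsilon/2$. Now construct $\zeta$ and the homotopy over the simplices $\tau'$ of $Y$, in order of dimension. If $\tau'$ maps onto $\tau$, the data already defined on $\partial\tau'$ take values in $W_\tau$ and $\sE|_\tau$. They extend over $\tau'$ within these spaces, since $W_\tau\to\sE|_\tau$ is a homotopy equivalence. This moves starting points by at most another $\epsilon/2$. Finally, project away the factor $S$.
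\end{proof}

A differential equation cannot overwrite a value while that value is still in use. We therefore keep two copies of the compressed record and update them in turn.

\begin{proposition}\label{prop:upper}
Under the hypothesis of Lemma~\ref{lem:model}, $\ell(K,L)\le4(k+n+1)$ for every envelope $K$ and finite $L$. If $F'$ is finite, this also holds for $L=\infty$.
\end{proposition}
\begin{proof}
\emph{Setup.} Choose $\epsilon>0$ and a compact polyhedron $Q\subset\sR$ that contains the closed $4\epsilon$-neighborhood of $K_\sR$. Choose $\theta>0$ so that missions in $K$ move by at most $\epsilon$ in time $\theta$. Take $W$ and $\psi$ from Lemma~\ref{lem:model}. Add to $W$, as a disjoint piece, a compact polyhedron $W_0\subset\sV$ containing $K_\sV$, and let $\psi$ send $r\in W_0$ to the constant route with reference $r$.

For a route $\phi$ starting at distance $s$ from $x$, let $x*\phi$ traverse the segment from $x$ to $\pr\phi$ on $[0,s/(1+s)]$, and then follow $\phi$. This operation is continuous, and $x*\phi=\phi$ when $s=0$.

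Put $N=2(k+n)+1$. We define finite subcomplexes $W_j\subset W$ inductively. Each $W_j$ embeds in $\R^N$ \cite{hw} as a retract of an open neighborhood \cite{hatcher}. Let $\psi_j$ be the retraction followed by $\psi$, and let $Y_j$ be a compact neighborhood of $W_j$ in its domain. Define
\[
D_j=\{(x,y)\in K_\sR\times Y_j\mid \|x-\pr\psi_j(y)\|\le3\epsilon\}.
\]
Apply Lemma~\ref{lem:model} to $x*\psi_j(y)$ on a small compact polyhedral neighborhood of $D_j$. We obtain $\zeta_j:D_j\to W$ and a homotopy $\Gamma_j(x,y,s)$ from $x*\psi_j(y)$ to $\psi(\zeta_j(x,y))$, whose starting points stay within $\epsilon$ of $x$. Let $W_{j+1}$ be a finite subcomplex containing $\zeta_j(D_j)$, and regard $\zeta_j$ as a map to $\R^N$ through its embedding. By compactness, there is $\epsilon_j>0$ such that, for $(x,y)\in D_j$, the inequality
\begin{equation}\label{eq:close}
\|y'-\zeta_j(x,y)\|\le\epsilon_j
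\end{equation}
implies
\begin{equation}\label{eq:inv}
y'\in Y_{j+1},\qquad\|x-\pr\psi_{j+1}(y')\|\le2\epsilon .
\end{equation}
Let $\hat\zeta_j$ be smooth, compactly supported, and within $\epsilon_j/2$ of $\zeta_j$ on $D_j$.

\emph{Update law.} The reference consists of a clock and two registers in $\R^N$. Both registers start at the image of $r\in W_0$. During phase $j$, that is, for $t\in[j\theta,(j+1)\theta]$, one register $y$ is frozen and the other obeys
\[
\dot y'=\lambda_j\beta(t)\big(\hat\zeta_j(x,y)-y'\big),\quad\beta(t)=\operatorname{dist}(t,\theta\mathbb Z).
\]
The registers exchange roles after each phase. Only finitely many phases occur, so both registers stay in a ball that does not depend on the gains $\lambda_j>0$. The law is Lipschitz there, because $\beta$ vanishes between phases.

Suppose that phase $j$ starts with $y\in Y_j$ and $\|x-\pr\psi_j(y)\|\le2\epsilon$, as phase $0$ does. Then $(x,y)\in D_j$ throughout the phase. The error $e=y'-\hat\zeta_j(x,y)$ satisfies
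\[
\dot e=-\lambda_j\beta e-(\partial\hat\zeta_j/\partial x)\,\dot x,
\]
with bounded initial value and bounded forcing. Within a phase, $\int_s^t\beta\ge(t-s)^2/4$. On the second half of the phase, we therefore have
\[
\|e\|\le C\big(\exp(-\lambda_j\theta^2/16)+\lambda_j^{-1/2}\big),
\]
with $C$ independent of the mission and the gains. For large $\lambda_j$, \eqref{eq:close} holds on that half. By \eqref{eq:inv}, the hypothesis then holds at the start of phase $j+1$.

\emph{Routes.} Let $s$ run from $0$ to $1$ in each half of phase $j$. In the first half, use the route $x*\Gamma_j(x,y,s)$. In the second half, use
\[
x*\psi_{j+1}\big((1-s)\zeta_j(x,y)+sy'\big),
\]
which is defined because \eqref{eq:close} is convex in $y'$. All added segments have length at most $3\epsilon$ and start in $K_\sR$, so they lie in $\sR$. The formulas agree at the middle of each phase. The phase starts with $x*\psi_j(y)$ and ends with $x*\psi_{j+1}(y')$, so they also agree between phases. All conditions used are closed. We thus have a continuous map into $\sF$ on the compact closure $\sC$ of the visited pairs $(x,v)$, and the route at time zero is constant. Lemma~\ref{lem:lift} gives a policy of order $2N+1$.

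If $F'$ is finite, take $W_j=W$ for every $j\ge0$ and use the same data in all phases. The construction then has period $2\theta$. Realizing the clock as a rotation of the unit circle gives a policy of order $2N+2=4(k+n+1)$ for $L=\infty$.
\end{proof}

\subsection{Lower Bounds}
Let $\sH$ be the space of missions that end at $x_0$, and let $M=\sT(x_0,x_0)$, a monoid under concatenation. Reversing the trajectory of a mission defines a map $\sH\to F$. The next two lemmas show that missions explore all of $F$, and that a policy has to remember what they explore.

\begin{lemma}\label{lem:real}
The map $\sH\to F$ and the trajectory map $M\to\Omega\sR$ are weak equivalences.
\end{lemma}
\begin{proof}
Let $\sP^0\subset\sP$ and $\sF^0\subset\sF$ be the subspaces with reference $r_0$. Condition (ii) of Theorem~\ref{thm:commit} holds. The arguments that lead from it to (iii), (iv) and (v) apply unchanged to these subspaces, since none of their homotopies changes the reference of the family being deformed. Thus $\sP^0\to\sF^0$ is a fiberwise weak equivalence of Serre fibrations over $\sR$. Its pullback along $\bar x:\sV\to\sR$ is therefore a weak equivalence. Path reversal identifies $\bar x^*\sF^0$ with $F$. The space $\sH$ consists of the exact plans in $\bar x^*\sP^0$, and its inclusion is a weak equivalence by (F3). The same reasoning in the fiber over $x_0$ gives the claim for $M$.
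\end{proof}

\begin{lemma}\label{lem:factor}
If a policy of order $l$ admits $(K,L)$, where $L\le\infty$, then $\sH\cap\sM(K,L)\to F$ factors, up to homotopy, through a compact polyhedron in $\R^l$.
\end{lemma}
\begin{proof}
Consider a mission of duration $T$ that ends at $x_0$. For $t\in[0,T]$, retrace it from $x_0$ back to $x(t)$, and then follow $\iota\,b(x(t),v(t))$. Up to constant pieces, this route is the reversed mission at $t=0$, and it is $\iota\,b(x_0,v(T))$ at $t=T$. Putting $t=sT$ gives a homotopy that is continuous in the mission. The last route depends only on $v(T)$, which lies in the compact set $\{v\mid(x_0,v)\in\sC\}$. By (T1), the map $v\mapsto\iota\,b(x_0,v)$ extends to a compact polyhedron in $\R^l$.
\end{proof}

\begin{theorem}\label{thm:dim}
Let the system be commitment-free.
\begin{enumerate}
\item[(a)] With the supremum taken over all envelopes and all finite $L$,
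\[
\hdim F\le\sup\ell(K,L)\le4(\hdim F+n+1).
\]
\item[(b)] Suppose that $\sV$ is contractible and $\pi_j(\sR)\otimes\Q\neq0$ for some odd $j\ge3$. Then $\ell(K,L)=\Theta(L)$ as $L\to\infty$, for every $K$ that contains a certain fixed envelope.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The upper bound is Proposition~\ref{prop:upper}. For the lower bound, let $l=\sup\ell(K,L)$ be finite. By (T1), replace $F$ by a CW complex that is the union of finite subcomplexes $F_1\subset F_2\subset\cdots$. By Lemma~\ref{lem:real}, each inclusion $F_i\to F$ lifts to $\sH$ up to homotopy. The lift has compact image, which lies in some $\sM(K,L)$ with $L$ finite. By Lemma~\ref{lem:factor}, the inclusion factors up to homotopy through a compact polyhedron $Y_i\subset\R^l$.

If $l=0$, all these inclusions are null-homotopic, and $F$ is contractible. Otherwise, $Y_i$ collapses to a polyhedron of dimension at most $l-1$, because any remaining collection of $l$-simplices in $\R^l$ has a free face. Replace $Y_i$ by that polyhedron. After passing to a subsequence, the $i$th factorization and its homotopy take place in $F_{i+1}$. The mapping telescope of
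\[
F_1\to Y_1\to F_2\to Y_2\to\cdots
\]
is homotopy equivalent both to $F$ and to the telescope of the $Y_i$. The latter has dimension at most $l$ once its maps are made cellular.

(b) Since $\sV$ is contractible, $\Omega\sR\to F$ is a homotopy equivalence. By Lemma~\ref{lem:real} and (T4), there is a family $a:S^{j-1}\to M$ whose rational homology class has nonzero powers of every order. This family lies in some $\sM(K_0,L_0)$. The $i$-fold concatenation $(S^{j-1})^i\to M$ lies in $\sM(K_0,iL_0)$, and it carries the fundamental class to a nonzero class in $H_{i(j-1)}(F;\Q)$. A polyhedron in $\R^l$ has no homology above degree $l$. Lemma~\ref{lem:factor} therefore gives
\[
\ell(K,L)\ge(j-1)\lfloor L/L_0\rfloor\qquad\text{for all }K\supset K_0 .
\]
Theorem~\ref{thm:commit} gives the matching upper bound.
\end{proof}

\subsection{Unlimited Duration}\label{sec:inf}
A filter with a compact safe set, as in \cite{source}, is normally meant to run indefinitely. The main difficulty in this case is that Lemma~\ref{lem:real} may use larger and larger envelopes, while each policy only has to serve one. The proof below finds a single envelope whose missions explore all of $F$.

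\begin{theorem}\label{thm:inf}
Let $\sV$ and $\sR$ be homotopy equivalent to finite complexes. Then $\ell(K,\infty)<\infty$ for every envelope $K$ if and only if the system is commitment-free and $F$ is finitely dominated. In that case, $\ell(K,\infty)$ is bounded independently of $K$.
\end{theorem}
\begin{proof}
Sufficiency and the uniform bound follow from (T3) and Proposition~\ref{prop:upper}.

For necessity, Theorem~\ref{thm:commit} shows that the system is commitment-free. The monoid $M$ acts on $\sH$ by concatenation. Taking trajectories maps $(\sH,M)$ to the pair of Moore path spaces in (T5), and both maps are weak equivalences by Lemma~\ref{lem:real}. Hence $\pi_0M$ is a group, and $\sB(\sH,M)$ and $\sB M$ have the homotopy types of $\sV$ and $\sR$.

Take increasing envelopes $K_i$ of product form that contain $(r_0,x_0)$, such that every compact subset of $\sV\times\sR$ lies in one of them. Let $\sH_i\subset\sH$ and $M_i\subset M$ consist of the missions in $K_i$, of any duration. Let $G_i\subset M_i$ be the union of the path components that are invertible in $\pi_0M_i$. Then $G_i$ acts on $\sH_i$, and $\pi_0G_i$ is a group.

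Every singular simplex of $\sH$ lies in some $\sH_i$. Every singular simplex of $M$ lies in some $G_i$: the simplex, an inverse of its component, and the two homotopies that certify this inverse all fit in one envelope. Therefore $\sB(\sH,M)\to\sB M$ is the increasing union of the maps of subcomplexes $\sB(\sH_i,G_i)\to\sB G_i$.

Both ends of this map have finite homotopy type. Using a mapping cylinder, choose a finite CW pair $(R',V')$ and a commutative square
\[
\begin{array}{ccc}
V'&\longrightarrow&\sB(\sH,M)\\
\downarrow&&\downarrow\\
R'&\longrightarrow&\sB M
\end{array}
\]
whose horizontal maps are homotopy equivalences. By compactness, the square factors through $\sB(\sH_i,G_i)\to\sB G_i$ for some $i$. Pass to the homotopy fibers of the three vertical maps. The composite map between them is a weak equivalence, and (T5) identifies its second factor with the inclusion $\sH_i\to\sH$. We obtain a CW complex $F'$ and a map $F'\to\sH_i$ whose composite with $\sH_i\to\sH\to F$ is a weak equivalence. By (T1) and Whitehead's theorem, that composite is a homotopy equivalence.

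Now apply Lemma~\ref{lem:factor} to a policy that admits $(K_i,\infty)$. The homotopy equivalence $F'\to F$ factors through a compact polyhedron, so $F$ is finitely dominated.
\end{proof}

The corollary below covers two common situations. One of them is an interval of equilibria, as in the cart and pendulum of \cite{source}. In both, a moving reference can be least restrictive only if plans could have been chosen without memory.

\begin{corollary}\label{cor:static}
Let $\sV$ and $\sR$ be homotopy equivalent to finite complexes. Suppose that $\sV$ is contractible, or that $\bar x:\sV\to\sR$ is a homotopy equivalence. Then $\ell(K,\infty)<\infty$ for every $K$ if and only if every $\sP_x$ is weakly contractible. In that case, there is a continuous choice $x\mapsto b(x)\in\sP_x$ on all of $\sR$.
\end{corollary}
\begin{proof}
Suppose that $\ell(K,\infty)$ is always finite. We claim that $F$ is contractible. This is immediate if $\bar x$ is a homotopy equivalence. If $\sV$ is contractible, then $\Omega\sR\simeq F$ is finitely dominated, and we argue as in \cite{belabbas}. The group $\pi_1\sR$ is finite, so the universal cover of $\sR$ has finite homotopy type, and its loop space has homology in only finitely many degrees. A simply connected finite complex with nonzero reduced homology over a field has loop space homology in infinitely many degrees \cite{serre}. Hence the cover is contractible. Its Euler characteristic, which is $1$, is a multiple of $|\pi_1\sR|$. Thus $\sR$ and $F$ are contractible. Theorem~\ref{thm:commit}(v) now shows that every $\sP_x$ is weakly contractible.

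Conversely, weakly contractible plan spaces make the system commitment-free and $F$ contractible, so Theorem~\ref{thm:inf} applies. Finally, a Serre fibration with weakly contractible fibers over the triangulable space $\sR$ has a section.
\end{proof}

\section{Vehicles Near an Obstacle}
\subsection{Braking or Swerving}
Consider a point mass $\ddot q=u$ in $\R^N$, $N\ge2$, with
\[
\|u\|\le a,\qquad\|\dot q\|<s,\qquad\|q\|>\varrho ,
\]
where $a,s,\varrho>0$. Every admissible position is an allowed resting point, so $\sV=\{\|r\|>\varrho\}$ and $\bar x(r)=(r,0)$. The outcome depends only on whether the braking distance $s^2/(2a)$ exceeds the obstacle radius.

\begin{proposition}\label{prop:mass}
If $s^2\le2a\varrho$, then $\ell(K,\infty)=0$ for every envelope. If $s^2>2a\varrho$, then $\ell(K,L)=\infty$ for some envelope $K$ and some finite $L$.
\end{proposition}
\begin{proof}
Write $p=\dot q$ and $z_-=\max\{-z,0\}$. Call a unit vector $\nu$ \emph{good} for $(q,p)$ if
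\begin{equation}\label{eq:good}
\nu^\top q>\varrho+(\nu^\top p)_-^2/(2a).
\end{equation}
A good vector gives an exact plan: apply $a\nu$ for time $(\nu^\top p)_-/a$, and then brake in a straight line at full force. The speed never increases, and $\nu^\top q>\varrho$ throughout. This plan is continuous in $(q,p,\nu)$, and its input is empty if $p=0$.

Suppose that $s^2\le2a\varrho$. For $\|p\|<s$, define
\[
D_p=\{q\mid \|q+tp\|+at^2/2\le\varrho\text{ for some }t\ge0\}.
\]
This set is compact and convex, being a projection of a compact convex set in $(q,t)$. If $q\in D_p$, every trajectory from $(q,p)$ is in the obstacle at the corresponding time $t$, so $(q,p)\notin\sR$. The support function of $D_p$ in a unit direction $\nu$ is the maximum of $\varrho-at^2/2-t\nu^\top p$ over $t\ge0$ with $at^2/2\le\varrho$. The maximizer $t=(\nu^\top p)_-/a$ meets this restriction because $s^2\le2a\varrho$. The support function is thus the right side of \eqref{eq:good}, and $D_p$ varies continuously with $p$. For $(q,p)\in\sR$, the unit vector toward $q$ from its nearest point in $D_p$ is therefore good and continuous. This gives a policy of order zero.

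Suppose that $s^2>2a\varrho$. Slowing down a rest-to-rest motion shows that $(q,p)\in\sR$ implies $(q,\lambda p)\in\sR$ for $\lambda\in[0,1]$. Hence $\bar x$ is a homotopy equivalence and $F$ is contractible. By Theorem~\ref{thm:commit}(v), it suffices to find one $\sP_x$ that is not weakly contractible.

Fix a unit vector $e$ and a speed $s'<s$ with $D=s'^2/(2a)>\varrho$. Choose $c\in(\varrho/D,1)$ and consider $x=(ze,-s'e)$. For $z=\varrho+D$ and $\nu^\top e=c$, the left side of \eqref{eq:good} exceeds the right side by
\[
(\varrho+D)c-\varrho-Dc^2=(1-c)(Dc-\varrho)>0 .
\]
Fix $z\in(\varrho,\varrho+D)$ so close to $\varrho+D$ that all these $\nu$ remain good. They form a sphere $S^{N-2}$ and give a map $S^{N-2}\to\sP_x$. The state $x$ is reached from rest by accelerating along the axis, so $x\in\sR$.

Prolong any plan from $x$ by the terminal controller. Its axial velocity is negative for $t<s'/a$, and its axial position at $t=s'/a$ is at most $z-D<\varrho$. So it crosses the plane $e^\top q=\varrho$ exactly once before that time, transversally. At the crossing, the component of $q$ orthogonal to $e$ is nonzero, since $\|q\|>\varrho$. Its direction defines a continuous map $\sP_x\to S^{N-2}$. For the plan given by $\nu$, this is the direction of $\nu-ce$. Hence $S^{N-2}$ is a retract of $\sP_x$.
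\end{proof}

\begin{remark}
In the plane, this obstruction needs only causality and continuity of the plan in time. Whichever side the plan held at $x$ takes, the nominal controller can complete a swerve $\omega$ on the other side. If the policy kept a plan throughout, then $\omega|_\theta$ followed by the current plan would be a path in $\sP_x$ joining the two sides.
\end{remark}

\subsection{Returning to a Dock}
Consider $\dot x=u$ with $\|u\|\le1$ on a connected open set $\sX\subset\R^n$, and let $\bar x$ be the inclusion of $\sV\subset\sX$. Then $\sR=\sX$. The system is commitment-free, because retracing $\gamma$ gives a homotopy inverse of $\gamma^*$. The required order depends strongly on where the vehicle may rest.

\begin{enumerate}
\item \textbf{Anywhere}: If $\sV=\sX$, stopping in place is a policy of order zero.
\item \textbf{A dock in the plane}: Let $\sX$ be the exterior of a disc and let $\sV$ be a small disc. Then $F$ is homotopy equivalent to an infinite discrete set. Order $12$ serves every envelope and every finite duration, but some envelope has $\ell(K,\infty)=\infty$.
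\item \textbf{A dock in space}: Let $\sX$ be the exterior of a ball in $\R^3$ and let $\sV$ be a small ball. Since $\pi_3(S^2)=\mathbb Z$, Theorem~\ref{thm:dim} gives $\ell(K,L)=\Theta(L)$ for all large envelopes. The dimension of the reference must grow linearly with time, although $\sX$ is simply connected.
\item \textbf{A winding track}: Let $\sX$ be an open solid torus and let $\sV$ be a thin tube that winds around it twice. Then $F$ is homotopy equivalent to two points, and Proposition~\ref{prop:upper} gives $\ell(K,\infty)\le16$ for every $K$. No memoryless continuous choice of plans exists on $\sX$, since it would make $\pi_1\sV\to\pi_1\sX$ surjective.
\end{enumerate}

\section{Conclusion}
This paper characterized when one continuously updated backup plan can give a least restrictive filter. Freedom from commitment decides whether this is possible for bounded durations. The homotopy fiber of the equilibrium map then controls the dimension of the reference and, for finite homotopy types, decides the case of unlimited duration. The results concern exact nonintervention along motions from rest within an envelope, and they make no claim about performance after an intervention. They do not restrict filters that switch plans discontinuously or hold several plans at once. For systems with commitment, such as a fast vehicle near a small obstacle, they show that a least restrictive backup filter has to go beyond a single continuous plan. Efficient synthesis of the policies remains open.

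\end{document}
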